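\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sD}{\mathcal D}
\newcommand{\sN}{\mathcal N}
\newcommand{\sL}{\mathcal L}
\newcommand{\sV}{\mathcal V}
\newcommand{\Es}{E_{\mathrm{str}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{From strings to arbitrary graphs: optimal scalability of spacing errors under delays and additive disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when some distributed protocol keeps the errors between neighbouring agents bounded independently of the network size. The agents have scalar outputs, invertible actuation and additive disturbances. They take relative measurements over an undirected graph, and the latency of information grows without bound with the hop distance. We prove that, if nonlinear protocols are allowed, the best size-independent bound is the same for all families of graphs with unbounded distance to the leader (unbounded diameter, if there is no leader). It equals the best bound for a homogeneous string. For convex symmetric sets of disturbances and sensor noises, we identify it as the value of a convex program. Linear protocols are then optimal on the string, but on a leaderless family they cannot overcome unbounded open-loop drift unless the family has Yu's property~A. In particular, single integrators with a fixed delay per hop, and with disturbances and noises of bounded energy, can be made scalable on all graphs by nonlinear protocols, while no linear protocol does so on leaderless bounded-degree expanders.
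\end{abstract}

\section{Introduction}

Platoons, robotic formations and networks of clocks grow by the addition of agents, and they remain useful only if disturbances do not accumulate as they grow. For a chain of agents the required property is string stability \cite{SH}. Xie, Russo and Middleton \cite{XRM} formulated its counterpart, \emph{scalability}, for nonlinear delayed networks of any topology and gave sufficient conditions for it. They asked how conservative these conditions are and when scalability is lost. In their formation design, every robot receives the state of the leader without delay.

Behind these questions lies a design problem. If most agents have only delayed relative measurements, when does \emph{some} protocol make the network scalable, and how does the answer depend on the graph? We study this problem for the errors between neighbours under additive disturbances. We: (i) show that, among networks with agents arbitrarily far from the leader, the answer does not depend on the graph; (ii) compute the optimal bound when the uncertainty is convex and symmetric; (iii) show that independence of the graph fails for linear protocols.

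\subsubsection*{Related work}
sufficient conditions for scalability beyond strings appear in \cite{BK,XRM} and, more recently, in \cite{ZWY}. Fundamental limitations have mostly been studied for linear protocols, on strings \cite{SPH,MB} and on lattices \cite{BJMP}, where they depend on the dimension of the lattice. Farnam and Sarlette \cite{FS} proved that nonlinear communicating controllers cannot make a chain of sampled double integrators string stable, assuming that all vehicles use the same controller. Their disturbance is a ramp along the chain. We show that, in a suitably general form, this ramp is the only obstruction to scalability under convex symmetric uncertainty, and that it applies to other graphs and to heterogeneous controllers.

The closest results on general graphs concern gradient clock synchronization \cite{FL,LLW,Len}. There, for drifting clocks with uncertain message delays, the optimal skew between neighbours is logarithmic in the diameter and is attained, up to constant factors, by nonlinear algorithms. Our lower bound shares with that literature the use of indistinguishable executions along a shortest path. Our main result is an exact reduction of all graphs to the string, which holds without knowing the optimum on the string. That nonlinear controllers can outperform linear ones for peak criteria is known from \cite{Sto}. We also use the static reduction of partially nested information \cite{HC}, Smolyak's argument for the optimality of linear methods \cite{Bak}, and property~A from coarse geometry \cite{Yu,HR}. Our max--min construction is in the spirit of the tug-of-war approach to Lipschitz extension \cite{PSSW}.

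\subsubsection*{Statement of the contributions}
we consider scalar-output agents with invertible, possibly nonlinear and heterogeneous, actuation. Disturbances enter additively through a common linear filter, links are undirected, and latencies are a subadditive, unbounded function of the hop distance. Protocols may have arbitrary memory, and inputs are unconstrained unless stated otherwise. In this setting:
\begin{itemize}
\item we turn any homogeneous protocol for the string into a protocol for any graph, with an arbitrarily small loss in the spacing error. Conversely, no family with unbounded distance to the leader does better than the string. This needs no convexity, allows sensor noise and, for single integrators, allows input saturation (Proposition~\ref{p:main});
\item for convex symmetric uncertainty we compute the common optimal bound (Proposition~\ref{p:ramp}). For all-pole linear agents without sensor noise, this gives a necessary and sufficient condition for the $\sL_\infty$-scalable input-output stability of \cite{XRM}, with the spacing errors as outputs, together with the optimal gain and an explicit protocol (Proposition~\ref{p:ios});
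\item for convex symmetric uncertainty and unbounded open-loop drift, we show that linear protocols on leaderless graphs need property~A (Proposition~\ref{p:lin}). We then exhibit a problem in which scalability is achievable, but only by nonlinear protocols (Proposition~\ref{p:energy}).
\end{itemize}

\section{Mathematical preliminaries}

Signals are measurable real functions on $[0,\infty)$, extended by zero to negative times. We write $*$ for convolution, $\|\cdot\|_q$ for the $\sL_q$ norm and $|\cdot|_q$ for the vector $q$-norm. The interval $[0,s]$ is empty if $s<0$.

Graphs are connected and undirected, with $N\ge2$ vertices and hop distance $\dist$. They are finite, except for the \emph{string} $\Z$, whose link $l$ joins $l$ to $l+1$. A walk may repeat vertices and links. For a vertex $i$ and a link $e=\{j,l\}$ we set
\[
r(i,e):=\max\{\dist(i,j),\dist(i,l)\}\ge1 .
\]
We also set
\[
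\alpha_G(k):=\min_Q\ \max_{\text{links }\{i,j\}}|Q_i-Q_j|_1 ,
\]
where $Q$ ranges over the row-stochastic matrices, with rows $Q_i$, such that $Q_{il}=0$ whenever $\dist(i,l)>k$. This is non-increasing in $k$. A family of graphs has \emph{property~A} if $\sup_G\alpha_G(k)\to0$ as $k\to\infty$. For bounded degrees this is the form given in \cite{HR} to the property introduced in \cite{Yu}.

A graph is a \emph{$(\Delta,h)$-expander} if its degrees are at most $\Delta$ and at least $h|X|$ links leave every vertex set $X$ with $|X|\le N/2$. For each $\Delta\ge3$ there is $h>0$ for which arbitrarily large such graphs exist \cite{HLW}.

\subsubsection*{Useful results}
the first lemma carries estimates from the string to a graph.

\begin{Lemma}\label{l:mm}
Let $f$ be a real function on the walks $(v_{-k},\dots,v_k)$ of $G$. Suppose that
\[
|f(v_{-k+1},\dots,v_{k+1})-f(v_{-k},\dots,v_k)|\le C
\]
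for every walk $(v_{-k},\dots,v_{k+1})$. Define
\begin{equation}\label{e:mm}
\hat f(i):=\max_{v_1,\dots,v_k}\ \min_{v_{-1},\dots,v_{-k}}f(v_{-k},\dots,v_{-1},i,v_1,\dots,v_k),
\end{equation}
where both sequences are walks leaving $i$. Then $|\hat f(i)-\hat f(j)|\le C$ on every link $\{i,j\}$.
\end{Lemma}
\begin{proof}
For $k=0$ this is the hypothesis. For $k\ge1$, let $(a_1,\dots,a_k)$ attain the maximum at $i$. At $j$, the maximizer may choose $(i,a_1,\dots,a_{k-1})$. Let $(b_1,\dots,b_k)$ be a minimizing reply to this choice. At $i$, the minimizer may choose $(j,b_1,\dots,b_{k-1})$. Hence
\begin{align*}
\hat f(j)&\ge f(b_k,\dots,b_1,j,i,a_1,\dots,a_{k-1}),\\
\hat f(i)&\le f(b_{k-1},\dots,b_1,j,i,a_1,\dots,a_k).
\end{align*}
The two arguments are consecutive windows of one walk, so $\hat f(i)-\hat f(j)\le C$. Now exchange $i$ and $j$.
\end{proof}

The next lemma is proved in the Appendix.

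\begin{Lemma}\label{l:filter}
Let $g$ be the impulse response of a finite-dimensional, strictly proper, linear time-invariant system, not necessarily stable. For every $1\le q'<\infty$ and $\eta>0$ there is a smooth $\kappa$, compactly supported in $(0,1)$, with $\|\kappa\|_1\le1+\eta$ and $\|g-\kappa*g\|_{q'}\le\eta$.
\end{Lemma}

The last lemma is the standard reason why expanders lack property~A.

\begin{Lemma}\label{l:exp}
If $G$ is a $(\Delta,h)$-expander, $\Delta\ge2$ and $\Delta^{k+1}\le N/2$, then $\alpha_G(k)\ge2h/\Delta$.
\end{Lemma}
\begin{proof}
Each column of an admissible $Q$ is supported on at most $\Delta^{k+1}\le N/2$ vertices. Integrating the expansion inequality over its level sets gives $\sum_{\{i,j\}}|Q_{il}-Q_{jl}|\ge h\sum_iQ_{il}$. Summing over $l$ gives $\sum_{\{i,j\}}|Q_i-Q_j|_1\ge hN$, and there are at most $\Delta N/2$ links.
\end{proof}

\section{Statement of the control problem}

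The agents are the vertices of a graph $G$. The deviation of agent $i$ from its desired trajectory is the scalar signal
\begin{equation}\label{e:agent}
y_i=P_i(u_i)+w_i,\qquad w_i:=g*d_i,
\end{equation}
where $u_i$ is the control input and $d_i$ is a disturbance. Each link provides the measurement
\[
z_{jl}=y_l-y_j+\nu_{jl},\qquad \nu_{lj}=-\nu_{jl},
\]
where $\nu_{jl}$ is sensor noise. The agents in a possibly empty set $S$ are connected to the leader, that is, they also measure their own $y_j$. We regard $S$ as part of $G$. The \emph{depth} $R(G)$ is $\max_i\dist(i,S)$ if $S\neq\emptyset$, and the diameter of $G$ if $S=\emptyset$.

A \emph{scenario} is any choice of $d_i\in\sD$ for each agent and $\nu_{jl}\in\sN$ for each link. We assume the following throughout.
\begin{description}
\item[A1] $g$ is as in Lemma~\ref{l:filter}. The set $\sD$ contains $0$ and is bounded in $\sL_q$ for some $1<q\le\infty$. The set $\sN$ contains $0$ and $\sN=-\sN$.
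\item[A2] Each $P_i$ is a known causal operator, possibly nonlinear. It has a causal right inverse on the smooth signals that vanish near $t=0$.
\item[A3] Information crosses $k$ hops in time $T_k$, where $0=T_0<T_1\le T_2\le\cdots$, $T_{k+l}\le T_k+T_l$ and $T_k\to\infty$.
\end{description}
The data $g,\sD,\sN,(T_k)$ are the same for all graphs. We write
\[
k(t):=\max\{k:T_k\le t\},
\]
with $k(t):=0$ for $t<0$.

At time $t$, agent $i$ knows $(z_{jl},u_j,u_l)$ on $[0,t-T_{r(i,e)}]$ for every link $e=\{j,l\}$. It also knows $y_j$ on $[0,t-T_{\dist(i,j)}]$ for every $j\in S$. A \emph{protocol} is any law that determines each $u_i(t)$ from these data and gives a unique closed-loop response in each scenario. It may be discontinuous and may depend on $t$, $i$ and $G$. We call it \emph{linear} if the closed-loop map $(d,\nu)\mapsto y$ is linear.

\begin{Remark}
Messages between agents add nothing: by subadditivity, a message that $j$ computes from its data reaches $i$ no earlier than those data. A fixed delay per hop corresponds to $T_k=k\tau$, and slower growth describes faster long-range communication. The agents $p(d/dt)y_i=u_i+d_i$, started at rest, satisfy A2 for every non-constant polynomial $p$. They include each coordinate of the feedback-linearized robots of \cite{XRM}, whose design has depth $0$.
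\end{Remark}

\subsection{Control goal}

\begin{Definition}
The \emph{spacing error} of a protocol is the supremum of $|y_i(t)-y_j(t)|$ over all links, times and scenarios. Its infimum over all protocols on $G$ is $E(G)$. A family of graphs \emph{can be made scalable} if $\sup_GE(G)<\infty$.
\end{Definition}

Our benchmark is the leaderless string $\Z$ with identical agents. A protocol on it is \emph{homogeneous} if all agents use the same law, which may distinguish left from right. We let $\Es\in[0,\infty]$ be the infimum of the spacing errors of homogeneous protocols. By \eqref{e:static} below, it does not depend on which operator satisfying A2 the agents of the string have.

\section{Technical results}

Our main result reduces the design problem on every graph to the benchmark.

\begin{Proposition}\label{p:main}
Under A1--A3:
\begin{enumerate}
\item[(i)] $E(G)\le\Es$ for every graph $G$;
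\item[(ii)] $E(G_m)\to\Es$ for every sequence of graphs with $R(G_m)\to\infty$;
\item[(iii)] for the agents $\dot y_i=u_i+d_i$, $y_i(0)=0$, both statements remain true if all protocols, including those on the string, must satisfy $|u_i|\le U$ for a given $U$.
\end{enumerate}
In particular, $\sup_GE(G)=\Es$ for every family of unbounded depth.
\end{Proposition}

\begin{Remark}
Paths, lattices, trees and expanders of growing depth can therefore all be made scalable, with the same optimal bound, or none of them can. No bound on the degrees is needed. Adding links may destabilize a fixed protocol, as observed in \cite{XRM}, but it never raises the achievable error above $\Es$.
\end{Remark}

We first remove the feedback from the problem. Let
\[
\omega_{jl}:=w_l-w_j+\nu_{jl},
\]
which does not depend on the inputs. The \emph{view} $\sV_i^t$ of agent $i$ at time $t$ is the collection of the signals $\omega_e$, each restricted to $[0,t-T_{r(i,e)}]$. It involves only links with $r(i,e)\le k(t)$. Agent $i$ can compute its view, since $\omega_{jl}=z_{jl}-P_l(u_l)+P_j(u_j)$. Far from the leader it knows nothing else.

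\begin{Lemma}\label{l:view}
Fix a protocol. If $S=\emptyset$ or $\dist(i,S)>k(t)$, then $y_i(t)-w_i(t)$ is a function of $\sV_i^t$.
\end{Lemma}
\begin{proof}
Take two scenarios with the same $\sV_i^t$ and put $t_j:=t-T_{\dist(i,j)}$. We show by induction on $m\ge0$ that $u_j(s)$ is the same in both whenever $0\le s\le t_j$ and $s<mT_1$. The case $m=0$ is empty.

For the inductive step, note that the data of $j$ at time $s$ contain no $y_l$ with $l\in S$, because $s-T_{\dist(j,l)}\le t-T_{\dist(i,l)}<0$. The data from a link $e$ extend to time $s':=s-T_{r(j,e)}<(m-1)T_1$. Since $r(i,e)\le\dist(i,j)+r(j,e)$, A3 gives $s'\le t-T_{r(i,e)}$. Thus $\omega_e$ agrees on $[0,s']$. Also $s'\le t_l$ for both ends $l$ of $e$, so their inputs agree on $[0,s']$ by induction. Hence $z_e$ agrees there too, and so does $u_j(s)$.

Taking $j=i$ and using the causality of $P_i$ proves the lemma.
\end{proof}

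\begin{Lemma}\label{l:real}
Suppose that for each $t$ there are functions $c_i^t$ of $\sV_i^t$ such that
\[
|w_i(t)+c_i^t-w_j(t)-c_j^t|\le C
\]
for all links and scenarios. Then there are protocols whose spacing errors exceed $C$ by arbitrarily little. On the string they are homogeneous if all agents use the same functions. They are linear if the functions are linear.
\end{Lemma}
\begin{proof}
Fix $\eta>0$ and let $q'<\infty$ be conjugate to $q$. By H\"older's inequality and the continuity of translations in $\sL_{q'}$, the signals $g*d$, $d\in\sD$, are equicontinuous on compact intervals. Choose $0=t_0<t_1<\cdots$, tending to infinity, so that each of them varies by at most $\eta$ on each $[t_m,t_{m+1})$. On this interval set $c_i(t):=c_i^{t_m}$. The signals $w_i+c_i$ then differ by at most $C+2\eta$ across links.

Take $\kappa$ from Lemma~\ref{l:filter}. The signal $\kappa*c_i$ is smooth, vanishes near $0$ and is causally available to agent $i$. By A2 the agent can impose $P_i(u_i)=\kappa*c_i$. Then
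\[
y_i=\kappa*(w_i+c_i)+(g-\kappa*g)*d_i ,
\]
so the spacing error is at most $(1+\eta)(C+2\eta)+2\eta\sup_{d\in\sD}\|d\|_q$.
\end{proof}

On the string we write a scenario as $\xi=(d_l,\nu_l)_{l\in\Z}$, so that $\omega_l=w_{l+1}-w_l+\nu_l$. The shift is $(\sigma\xi)_l:=\xi_{l+1}$. A \emph{rule at time $t$} is a function of the form
\[
Z(\xi)=w_0(t)+c\big(\sV_0^t(\xi)\big),
\]
and its \emph{error} is $\sup_\xi|Z(\sigma\xi)-Z(\xi)|$. Let $e_t$ be the infimum of these errors. Lemmas~\ref{l:view} and~\ref{l:real} give
\begin{equation}\label{e:static}
\Es=\sup_{t\ge0}e_t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:main}]
(i) We may assume $\Es<\infty$. Fix $C>\Es$ and $t$, let $k=k(t)$, and take a rule $Z$ with error at most $C$.

Fix a scenario on $G$. Each walk $(v_l)$ defines a scenario on the string by
\[
d_l:=d_{v_l},\qquad \nu_l:=\nu_{v_lv_{l+1}},
\]
with zeros beyond the ends of the walk. Let $f(v_{-k},\dots,v_k)$ be the value of $Z$ on this scenario. The rule $Z$ depends only on the agents $-k,\dots,k$ and the links between them. Its error bound, applied to the scenario of a walk $(v_{-k},\dots,v_{k+1})$, is therefore the hypothesis of Lemma~\ref{l:mm}. Hence $|\hat f(i)-\hat f(j)|\le C$ on all links.

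For a walk with $v_0=i$ we have $r(i,\{v_l,v_{l+1}\})\le\max\{|l|,|l+1|\}$. So the view of agent $0$ in the corresponding string scenario is determined by $\sV_i^t$. It follows that $c_i^t:=\hat f(i)-w_i(t)$ is a function of $\sV_i^t$. Lemma~\ref{l:real} gives $E(G)\le C$.

(ii) Fix $t$ and let $k=k(t)$. Let $G$ have depth $R\ge6k+4$, put $L:=\lfloor R/2\rfloor$, and take a protocol on $G$ with spacing error at most $C<\infty$. We shall prove
\begin{equation}\label{e:quant}
e_t\le C':=C\Big(1+\frac{4(2k+1)}{L}\Big).
\end{equation}
This gives $\liminf_mE(G_m)\ge e_t$ for each $t$, and (ii) follows from \eqref{e:static} and (i).

\emph{Step 1: running the string on $G$.} Choose a shortest path $o_0,\dots,o_R$, with $\dist(o_0,S)=R$ if $S\ne\emptyset$. Call $\dist(o_0,v)$ the level of $v$. Given a string scenario $\xi$ and $0\le m\le R$, define a scenario on $G$ as follows. Agents of level $a$ receive $d_{a-m}$. Links from level $a$ to level $a+1$ receive $\nu_{a-m}$. Links within a level receive no noise. Let $Y_m(\xi)$ be the resulting value of $y_{o_m}(t)$. The pairs $(\xi,m)$ and $(\sigma\xi,m+1)$ give the same scenario on $G$, so
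\begin{equation}\label{e:step}
|Y_{m+1}(\sigma\xi)-Y_m(\xi)|\le C .
\end{equation}
A link within a level has $\omega_e=0$. A link from level $a$ to level $a+1$ has $\omega_e=\omega_{a-m}$ and $r(o_m,e)\ge\max\{|a-m|,|a+1-m|\}$. Thus the view of $o_m$ is determined by $\sV_0^t(\xi)$. If $m\le R-k-1$, no agent of $S$ lies within distance $k$ of $o_m$. By Lemma~\ref{l:view}, $Y_m$ is then a rule.

\emph{Step 2: a bound independent of $R$.} Let $m\le L$, so that $m+2k+1\le R-k-1$. Let $\xi'$ agree with $\xi$ on the agents $-k,\dots,k$ and the links between them, and vanish elsewhere. Then $Y_m(\xi')=Y_m(\xi)$ and $Y_{m+2k+1}(\sigma^{2k+1}\xi')=Y_{m+2k+1}(0)$. Applying \eqref{e:step} $2k+1$ times starting from $\xi'$, and $2k+1$ times starting from $0$, we get
\begin{equation}\label{e:bdd}
|Y_m(\xi)-Y_m(0)|\le2(2k+1)C .
\end{equation}

\emph{Step 3: averaging.} The mean $\bar Y:=\frac1L\sum_{m=0}^{L-1}Y_m$ is a rule, and
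\[
\bar Y(\sigma\xi)-\bar Y(\xi)=\frac1L\sum_{m=0}^{L-1}\big[Y_{m+1}(\sigma\xi)-Y_m(\xi)\big]+\frac{Y_0(\sigma\xi)-Y_L(\sigma\xi)}{L}.
\]
With $b:=(Y_0(0)-Y_L(0))/L$, \eqref{e:step} and \eqref{e:bdd} give $|\bar Y(\sigma\xi)-\bar Y(\xi)-b|\le C'$ for all $\xi$.

To remove $b$, let $\xi^*$ be the mirror image of $\xi$, given by $d^*_l=d_{-l}$ and $\nu^*_l=-\nu_{-l-1}$. It is a scenario because $\sN=-\sN$, and its view at $0$ is determined by that of $\xi$. Hence $Z(\xi):=\frac12(\bar Y(\xi)+\bar Y(\xi^*))$ is a rule. For $\zeta:=(\sigma\xi)^*$ we have $\sigma\zeta=\xi^*$, and so
\[
Z(\sigma\xi)-Z(\xi)=\tfrac12\big[\bar Y(\sigma\xi)-\bar Y(\xi)-b\big]-\tfrac12\big[\bar Y(\sigma\zeta)-\bar Y(\zeta)-b\big].
\]
The error of $Z$ is at most $C'$, which proves \eqref{e:quant}.

(iii) Here we replace Lemma~\ref{l:real} by the following observation. Suppose that, in each scenario, $t\mapsto c_i^t$ is $U$-Lipschitz and vanishes at $0$. Its upper left Dini derivative is then a causal input with $|u_i|\le U$, and it gives $y_i(t)=w_i(t)+c_i^t$ exactly.

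For the upper bound, take a homogeneous protocol with $|u_l|\le U$ and apply the construction in (i) to the rules $Z=y_0(t)$. We may extend the walks in \eqref{e:mm} to infinite length without changing the value. Then $c_i^t$ is a supremum of infima, over index sets independent of $t$, of $U$-Lipschitz functions vanishing at $0$. It therefore has the same two properties.

For the lower bound, take a subsequence of the $G_m$ carrying protocols with $|u_i|\le U$ and spacing error at most $C$. For each $t$, Step~3 gives a rule $Z$ on all but finitely many of these graphs. The quantity $Z-w_0(t)$ is an average of integrals $\int_0^tu_{o_j}$, whose weights and scenarios do not depend on $t$. So it is $U$-Lipschitz in $t$ and bounded by $Ut$. Take its limit along one free ultrafilter, for all $t$ and $\xi$. The limits define rules with error at most $C$ and the same Lipschitz property. The observation turns them into a homogeneous protocol.
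\end{proof}

It remains to find $\Es$. We call a string scenario a \emph{ramp at time $t$} if
\begin{equation}\label{e:ramp}
\omega_l=\omega_0\quad\text{on }[0,t-T_{|l|}],\qquad\text{for all }l\in\Z .
\end{equation}
In a ramp, all the links that agents $0$ and $1$ have heard from report the same stretching.

\begin{Proposition}\label{p:ramp}
Assume A1--A3 and let $\sD$ and $\sN$ be convex and symmetric about $0$. Then
\begin{equation}\label{e:Lambda}
\Es=\Lambda:=\sup_{t\ge0}\ \sup\{w_1(t)-w_0(t):\ \xi\text{ is a ramp at time }t\},
\end{equation}
and linear protocols approach this value on the string. Hence a family of unbounded depth can be made scalable if and only if $\Lambda<\infty$.
\end{Proposition}
\begin{proof}
Fix $t$ and let $\Lambda_t$ be the inner supremum. The scenarios form a convex symmetric set $K$. Consider the linear maps
\[
\ell(\xi):=w_1(t)-w_0(t),\qquad B\xi:=\sV_0^t(\sigma\xi)-\sV_0^t(\xi).
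\]
The equation $B\xi=0$ says that $\omega_{l+1}=\omega_l$ on $[0,t-T_{\max\{|l|,|l+1|\}}]$ for all $l$. Since $(T_k)$ is non-decreasing, this is equivalent to \eqref{e:ramp}. On a ramp, every rule therefore has $Z(\sigma\xi)-Z(\xi)=\ell(\xi)$. Thus $e_t\ge\Lambda_t$.

Conversely, $\ell$ is bounded on $K$ by A1. So $\phi(x):=\sup\{\ell(\xi):\xi\in K,\ B\xi=x\}$ is finite and concave on $B(K)$, with $\phi(0)=\Lambda_t$. The set $B(K)$ is convex and symmetric, hence absorbing in its span. By the Hahn--Banach theorem there is a linear functional $\mu$ with $\phi(x)\le\phi(0)+\mu(x)$ on $B(K)$. Extend $\mu$ linearly to the space of all views. Using both $\xi$ and $-\xi$, we get $|\ell(\xi)-\mu(B\xi)|\le\Lambda_t$ on $K$. This says that the linear rule $Z=w_0(t)-\mu(\sV_0^t)$ has error at most $\Lambda_t$. The claims now follow from \eqref{e:static}, Lemma~\ref{l:real} and Proposition~\ref{p:main}.
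\end{proof}

\begin{Remark}
For a linear rule, the correction $c$ is a sum of contributions from the individual links. Then \eqref{e:mm} splits into a longest-walk and a shortest-walk problem, each solved by $k$ steps of dynamic programming.
\end{Remark}

The protocol obtained on $G$ is in general nonlinear even when the one on the string is linear. The next result shows that this cannot be avoided. Let $\Omega(t):=\sup_{d\in\sD}|(g*d)(t)|$ be the open-loop drift.

\begin{Proposition}\label{p:lin}
Assume A1--A3, let $\sD$ be convex and symmetric, and let $S=\emptyset$. Every linear protocol on $G$ has spacing error at least
\[
\tfrac12\sup_{t\ge0}\Omega(t)\,\alpha_G(k(t)).
\]
Hence, if $\Omega$ is unbounded, linear protocols can make a leaderless family scalable only if it has property~A.
\end{Proposition}
\begin{proof}
Let $C$ be the spacing error. Fix $t$ and $d\in\sD$ with $\theta:=(g*d)(t)\ne0$. Consider the noise-free scenarios $d_j=a_jd$ with $|a|_\infty\le1$. By linearity, $y(t)=\theta Qa$ for some matrix $Q$, and $|\theta|\,|Q_i-Q_j|_1\le C$ on each link.

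If $a$ is constant on the ball of radius $k(t)$ about $i$, then $i$ has the same view as in the zero scenario. Lemma~\ref{l:view} then gives $(Qa)_i=a_i$. So $Q_i$ is supported in that ball and its entries sum to $1$. In particular $|Q_i|_1\ge1$. Let $Q'_{il}:=|Q_{il}|/|Q_i|_1$. This matrix is admissible in the definition of $\alpha_G(k(t))$, and $|Q'_i-Q'_j|_1\le2|Q_i-Q_j|_1$. Thus $|\theta|\,\alpha_G(k(t))\le2C$. Taking suprema gives the bound. The last claim follows because $\alpha_G$ is non-increasing.
\end{proof}

\section{Using the results to design scalable networks}

We now evaluate \eqref{e:Lambda}, first for bounded disturbances and then for disturbances of bounded energy.

\subsection{Formations under bounded disturbances}

Let $p$ be a monic real polynomial of degree $n\ge1$ and consider the agents
\begin{equation}\label{e:p}
p(d/dt)\,y_i=u_i+d_i .
\end{equation}
Here $g$ is the impulse response of $1/p$. Let $W(t):=\int_0^t|g|$, which is bounded if and only if $p$ is Hurwitz. In the next result we also allow non-zero initial states, and write $x_0:=\max_{i,\,r<n}|y_i^{(r)}(0)|$.

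Following \cite{XRM}, with the spacing errors as outputs, we call a family of closed loops \emph{$\sL_\infty$-scalable input-output stable} ($\sL_\infty$-sIOS) if
\[
|y_i(t)-y_j(t)|\le\beta(x_0,t)+\gamma\big(\max_l\|d_l\|_\infty\big)
\]
on all links, where $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ do not depend on the graph.

\begin{Proposition}\label{p:ios}
Consider the agents \eqref{e:p}, without sensor noise and under A3, on a family of unbounded depth. There are protocols making the family $\sL_\infty$-sIOS if and only if
\begin{equation}\label{e:Gamma}
\Gamma:=\sum_{k=1}^\infty\frac{4\,W(T_k)}{4k^2-1}<\infty .
\end{equation}
Every achievable gain satisfies $\gamma(\delta)\ge\Gamma\delta$, and $\gamma(\delta)=\Gamma'\delta$ is achievable for every $\Gamma'>\Gamma$.
\end{Proposition}
\begin{proof}
Let $\lambda(s):=1/(2k(s)+1)$. Telescoping gives $2\lambda(s)=\sum_{k\ge1}\frac{4}{4k^2-1}\mathbf 1_{\{s<T_k\}}$, so for $\eta\ge0$
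\begin{equation}\label{e:int}
2\int_0^\infty|g(s)|\lambda(s-\eta)\,ds=\sum_{k\ge1}\frac{4W(T_k+\eta)}{4k^2-1}.
\end{equation}

\emph{Necessity.} Take $x_0=0$, $\sN=\{0\}$ and $\sD=\{\|d\|_\infty\le\delta\}$. For $0\le s\le t$ let
\[
d_l(t-s):=\delta\,\sign g(s)\ \mathrm{sat}\big((2l-1)\lambda(s)\big),
\]
where $\mathrm{sat}$ is the projection onto $[-1,1]$, and let $d_l=0$ after time $t$. For $|l|\le k(s)$ we have $(d_{l+1}-d_l)(t-s)=2\delta\lambda(s)\sign g(s)$. So this scenario is a ramp, with $w_1(t)-w_0(t)=2\delta\int_0^t|g|\lambda$. Propositions~\ref{p:main} and~\ref{p:ramp}, with \eqref{e:int}, give $\gamma(\delta)\ge\Lambda\ge\Gamma\delta$.

\emph{Sufficiency.} Let $R:=\max\{R(G),1\}$. For $a\in\R^N$ and $0\le k<R$, apply \eqref{e:mm} to the moving average of $a$:
\[
(F_ka)_i:=\frac1{2k+1}\Big(a_i+\max_v\sum_{l=1}^ka_{v_l}+\min_v\sum_{l=1}^ka_{v_l}\Big),
\]
where $v$ ranges over the walks of length $k$ leaving $i$. By Lemma~\ref{l:mm}, $F_ka$ differs by at most $2|a|_\infty/(2k+1)$ across each link. Moreover, $(F_ka)_i-a_i$ depends only on the differences of $a$ across links with $r(i,e)\le k$. Let $F_Ra$ be zero if $S\ne\emptyset$, and the constant vector given by the mean of $a$ otherwise.

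Fix $0<\eta\le1$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. Put $\chi_k:=\chi(\cdot-T_k)$ for $1\le k\le R$, $\chi_0:=1$ and $\chi_{R+1}:=0$. For $r<n$, let $g_r$ solve $p(d/dt)g_r=0$, with $r$-th derivative $1$ at $0$ and the other derivatives of order less than $n$ equal to $0$ there. Thus $g_{n-1}=g$ on $[0,\infty)$. The kernels $K_{rk}:=p(d/dt)[g_r\chi_k]$ are smooth and supported in $[T_k,T_k+\eta]$. With $D_k:=F_k-F_{k-1}$, define
\begin{equation}\label{e:prot}
u(t):=\sum_{k=1}^R\Big[\int_0^tK_{n-1,k}(s)\,D_k\big(d(t-s)\big)\,ds+\sum_{r<n}K_{rk}(t)\,D_k\big(y^{(r)}(0)\big)\Big].
\end{equation}
This is a protocol. Indeed, $d_l-d_j=p(d/dt)z_{jl}-u_l+u_j$ almost everywhere, and $z_{jl}$ also reveals the differences of the initial states. The $k$-th term uses these quantities only within $k$ hops and with delay at least $T_k$. If $S\ne\emptyset$, the term $k=R$ also uses $d_i$ and the initial state of $i$. Agent $i$ recovers them, with delay $T_R$, from a member of $S$ within $R$ hops.

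We have $g*K_{rk}=g_r\chi_k$. With $\pi_k:=\chi_k-\chi_{k+1}$, the closed-loop response is therefore
\[
y(t)=\sum_{k=0}^R\Big[\int_0^tg(s)\pi_k(s)F_k\big(d(t-s)\big)\,ds+\sum_{r<n}g_r(t)\pi_k(t)F_k\big(y^{(r)}(0)\big)\Big].
\]
The $\pi_k(s)$ are non-negative and sum to $1$. For $k<R$, $\pi_k(s)=0$ unless $k\ge k(s-\eta)$, and $F_R$ contributes nothing to the spacing. Writing $\delta:=\max_l\|d_l\|_\infty$, we obtain on each link
\begin{equation}\label{e:est}
|y_i(t)-y_j(t)|\le2\delta\int_0^\infty|g(s)|\lambda(s-\eta)\,ds+2x_0\,\lambda(t-\eta)\sum_{r<n}|g_r(t)| .
\end{equation}
The Appendix shows that, for a constant $M$ depending only on $p$,
\begin{equation}\label{e:growth}
\sum_{r<n}|g_r(s)|\le M\big(1+W(t)\big),\qquad0\le s\le t+1 .
\end{equation}
By \eqref{e:int}, the first term of \eqref{e:est} is then at most $\big(\Gamma+\eta M(2+\Gamma)\big)\delta$. This is at most $\Gamma'\delta$ for small $\eta$.

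With $k=k(t-\eta)$ we have $t<T_{k+1}+1$, so the second term is at most $2Mx_0(1+W(T_{k+1}))/(2k+1)$. Since $W(T_k)$ is non-decreasing, \eqref{e:Gamma} implies $W(T_k)/k\to0$. The second term is thus bounded by $x_0$ times a bounded function of $t$ that tends to $0$ and does not depend on $G$. This gives $\beta$.
\end{proof}

\begin{Remark}
If $p$ is not Hurwitz, $W$ grows at least linearly (see the Appendix), so $T_k=k\tau$ gives $\Gamma=\infty$. For such agents, a fixed delay per hop and unbounded depth force the loss of $\sL_\infty$-sIOS under every protocol. We also note that the inputs \eqref{e:prot} are bounded on each graph, by a constant that depends on $R$ and $\eta$ times $\delta+x_0$.
\end{Remark}

The same construction shows that property~A is the exact condition in Proposition~\ref{p:lin}, in the following sense.

\begin{Corollary}
Consider the agents \eqref{e:p} started at rest, with $p$ not Hurwitz, $\sD=\{\|d\|_\infty\le1\}$ and $\sN=\{0\}$. A leaderless family can be made scalable by linear protocols, for some latencies satisfying A3, if and only if it has property~A.
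\end{Corollary}
\begin{proof}
Necessity is Proposition~\ref{p:lin} with $\Omega=W$. Conversely, let $\alpha:=\sup_G\alpha_G$. Choose $k_0=0$ and integers $k_l>2k_{l-1}$ with $\alpha(k_l)W(l+2)\le2^{-l}$ for $l\ge1$. Set $T_k:=l$ for $k_{l-1}<k\le k_l$. Then A3 holds, because $T_{a+b}\le\max\{T_a,T_b\}+1$. In \eqref{e:prot}, replace each $F_k$ with $k<R$ by a matrix attaining $\alpha_G(k)$. The protocol is linear, and the argument leading to \eqref{e:est} bounds its spacing error by
\[
\int_0^\infty|g(s)|\,\alpha(k(s-\eta))\,ds\le\sum_{l\ge0}\alpha(k_l)W(l+2)<\infty .\qedhere
\]
\end{proof}

The absence of sensor noise in Proposition~\ref{p:ios} is essential.

\begin{Proposition}\label{p:noise}
Consider the agents \eqref{e:p} started at rest, under A3, with $\sD=\{\|d\|_\infty\le\delta\}$ and $\sN=\{\|\nu\|_\infty\le\varepsilon\}$, where $\delta,\varepsilon>0$. A family of unbounded depth can be made scalable if and only if $p$ is Hurwitz.
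\end{Proposition}
\begin{proof}
If $p$ is Hurwitz, take $u=0$. Otherwise $W(T_k)\to\infty$. Given $m$, choose $1\le k_1<\dots<k_{m+1}$ with $\varepsilon k_j/W(T_{k_{j+1}})\le2^{-j}\delta$. Put $t:=T_{k_{m+1}}$ and $s_j:=t-T_{k_j}$. For $j\le m$, let
\[
f_j(s):=\frac{\varepsilon\,\sign g(t-s)}{W(T_{k_{j+1}})}\,\mathbf 1_{(s_{j+1},t]}(s),\qquad\varphi_j:=g*f_j .
\]
Then $\varphi_j=0$ on $[0,s_{j+1}]$, $|\varphi_j|\le\varepsilon$ on $[0,t]$ and $\varphi_j(t)=\varepsilon$. Let $a^j_l$ be the projection of $l$ onto $[1-k_j,k_j]$, and define
\[
d_l:=\sum_{j\le m}a^j_lf_j,\qquad \nu_l:=-\sum_{j\le m:\,k_j>|l|}\varphi_j\mathbf 1_{(s_{j+1},s_j]} .
\]
We have $|d_l|\le\delta$, and $|\nu_l|\le\varepsilon$ because the intervals are disjoint. Moreover
\[
\omega_l=\sum_{j\le m:\,k_j>|l|}\varphi_j\mathbf 1_{(s_j,\infty)} .
\]
A term with $k_j\le|l|$ in $\omega_0$ vanishes up to time $s_j\ge t-T_{|l|}$, so this scenario is a ramp. It has $w_1(t)-w_0(t)=m\varepsilon$. Thus $\Lambda=\infty$.
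\end{proof}

\subsection{Networks that only nonlinear protocols make scalable}

With disturbances and noises of bounded energy, scalability survives a fixed delay per hop. The bounds below are imposed on each agent and each link separately, so the total energy may grow with the network.

\begin{Proposition}\label{p:energy}
Let $\dot y_i=u_i+d_i$, $y_i(0)=0$, $T_k=k\tau$, $\sD=\{\|d\|_2\le\delta\}$ and $\sN=\{\|\nu\|_2\le\varepsilon\}$, where $\delta,\tau>0$ and $\varepsilon\ge0$. Then:
\begin{enumerate}
\item[(i)] every graph admits a protocol with spacing error at most $9\delta\sqrt\tau+8\varepsilon/\sqrt\tau$;
\item[(ii)] on a leaderless $(\Delta,h)$-expander with $\Delta\ge2$, every linear protocol has spacing error at least
\[
\frac h\Delta\,\delta\sqrt{\tau\lfloor\log_\Delta(N/2)\rfloor}\,.
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) Take a ramp at time $t$. For $s\ge0$ put $a(s):=\omega_0(t-s)$ and
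\[
\varphi_k(s):=\frac{(w_{k+1}-w_{-k})(t-s)}{2k+1},\qquad \psi_k(s):=\frac1{2k+1}\sum_{|l|\le k}\nu_l(t-s).
\]
Averaging \eqref{e:ramp} over $|l|\le k$ gives $a=\varphi_k+\psi_k$ on $[k\tau,\infty)$. Also $\|\varphi_k'\|_2\le2\delta/(2k+1)$ and $\|\psi_k\|_2\le\varepsilon$.

Let $a_j$ be the mean of $a$ over $[2^j\tau,2^{j+1}\tau]$. It vanishes for large $j$. The Cauchy--Schwarz inequality, used with $k=0$ and with $k=2^j$, gives
\begin{align*}
|\varphi_0(0)-a_0|&\le2\delta\sqrt{2\tau}+\varepsilon/\sqrt\tau,\\
|a_j-a_{j+1}|&\le2^{-j/2}\big(\delta\sqrt{3\tau}+2\varepsilon/\sqrt\tau\big).
\end{align*}
Now $\varphi_0(0)=w_1(t)-w_0(t)$ and $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$. Summing, we get $\Lambda\le8.75\,\delta\sqrt\tau+7.83\,\varepsilon/\sqrt\tau$. Propositions~\ref{p:main} and~\ref{p:ramp} give (i).

(ii) Let $m:=\lfloor\log_\Delta(N/2)\rfloor$. We may assume $m\ge1$. For $t<m\tau$, Lemma~\ref{l:exp} gives $\alpha_G(k(t))\ge2h/\Delta$. Since $\Omega(t)=\delta\sqrt t$, the claim follows from Proposition~\ref{p:lin} as $t\uparrow m\tau$.
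\end{proof}

\section{Numerical examples}

The values below come from the formulas above. They assume no sensor noise and hold on every family of unbounded depth.

\subsubsection{Latency thresholds}
for double integrators, $W(t)=t^2/2$ and the optimal gain is $\Gamma=\sum_{k\ge1}2T_k^2/(4k^2-1)$. With $T_k=\tau k^a$ and $0<a\le1$, the formation can be made $\sL_\infty$-sIOS exactly when $a<1/2$. For the unstable agents $\dot y_i=by_i+u_i+d_i$, $b>0$, we have $W(t)=(e^{bt}-1)/b$. With $T_k=\tau(1+\ln k)$, the condition is $b\tau<1$.

\subsubsection{An exact energy-to-peak bound}
take $\sN=\{0\}$ in Proposition~\ref{p:energy}. In a ramp, $f(s):=(d_1-d_0)(t-s)$ satisfies
\[
\int_{k\tau}^\infty f^2\le B_k:=\frac{4\delta^2}{(2k+1)^2},\qquad k\ge0 .
\]
Conversely, each such $f$ supported in $[0,t]$ comes from the ramp $d_{k+1}(t-s)=-d_{-k}(t-s)=(k+\frac12)f(s)\mathbf 1_{\{s\ge k\tau\}}$.

Let $J_k$ be the energy of $f$ on $[k\tau,(k+1)\tau]$ and let $\rho_k:=\sqrt{B_k-B_{k+1}}$, which decreases with $k$. Summation by parts gives $\sum_kJ_k/\rho_k\le\sum_k\rho_k$. Therefore
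\[
\int_0^\infty f\le\sqrt\tau\sum_k\sqrt{J_k}\le\frac{\sqrt\tau}2\sum_k\Big(\rho_k+\frac{J_k}{\rho_k}\Big)\le\sqrt\tau\sum_k\rho_k .
\]
Taking $f=\rho_k/\sqrt\tau$ on the $k$-th interval, cut off at $t$, approaches equality as $t\to\infty$. The optimal size-independent spacing error is thus
\[
\sup_GE(G)=4\sqrt2\,\delta\sqrt\tau\sum_{m\ge1}\frac{\sqrt m}{4m^2-1}\approx4.21\,\delta\sqrt\tau .
\]

\section{Conclusions and discussion}

Under A1--A3, making the spacing errors scalable on any family of unbounded depth is the same problem as bounding them on a homogeneous string, and the optimal bounds coincide. For convex symmetric uncertainty, ramps are the only obstruction. The dependence on the topology returns when protocols are required to be linear.

The results concern scalar outputs, additive disturbances and errors between neighbours. The protocols use exact models, a common clock and unrestricted memory and communication rates. We have proved a size-independent bound on the inputs only in the setting of Proposition~\ref{p:main}(iii). Three questions remain open: (i) whether the reduction to the string holds for double integrators with saturated inputs, since \eqref{e:mm} preserves bounds on velocities but not on accelerations; (ii) whether it holds when disturbances interact with nonlinear agent dynamics; (iii) how closely protocols of fixed order can approach $\Es$.

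\appendix
\emph{Proof of Lemma~\ref{l:filter}.} Write $g(t)=He^{At}b$ with $(A,b)$ controllable. For smooth $\psi$ compactly supported in $(0,1)$, let $J\psi:=\int_0^1\psi(s)e^{-As}b\,ds$. By controllability $J$ is onto, so it has a linear right inverse $J^+$. Let $\kappa_h\ge0$ be smooth, of integral $1$ and compactly supported in $(0,h)$, with $h<1$. Put $\kappa:=\kappa_h+J^+(b-J\kappa_h)$. Then $J\kappa=b$, so $(\kappa*g)(t)=He^{At}J\kappa=g(t)$ for $t\ge1$. As $h\to0$ we have $J\kappa_h\to b$, and hence $\|\kappa-\kappa_h\|_1\to0$. Thus $\|\kappa\|_1\to1$ and $\kappa*g\to g$ in $\sL_{q'}[0,1]$. \hfill$\square$

\emph{Proof of \eqref{e:growth}.} Extend $g$ to $\R$ as a solution of $p(d/dt)g=0$. The functions $g,g',\dots,g^{(n-1)}$ form a basis of the solution space, since their initial data form an antitriangular matrix with unit antidiagonal. So $g_r=p_r(d/dt)g$ for some polynomials $p_r$. On this finite-dimensional space, $x\mapsto\sum_r|(p_r(d/dt)x)(1)|$ is a seminorm and $x\mapsto\int_{-1}^0|x|$ is a norm. Comparing them at $x=g(s+\cdot)$ gives a constant $M_0$ with
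\[
\sum_{r<n}|g_r(s+1)|\le M_0\int_{s-1}^s|g|,\qquad s\ge1 .
\]
Together with the boundedness of the $g_r$ on $[0,2]$, this proves \eqref{e:growth}.

If $p$ has a root $\zeta$ with $\operatorname{Re}\zeta\ge0$, then $e^{\zeta s}=\sum_r\zeta^rg_r(s)$ has modulus at least $1$ for $s\ge0$. The left-hand side above is then bounded away from $0$, so $W$ grows at least linearly. \hfill$\square$

\end{document}
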